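\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear]{natbib}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Deterministic Simple Dynamics in Typical Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask whether players need to randomise in order to learn a pure Nash equilibrium of a typical game. A dynamic is `simple' if each player consults only her own preferences and the previous action profile. Consider the generic games with $n$ players and $k$ actions each that have a pure Nash equilibrium. When $n$ is large relative to $k$, a randomised simple dynamic is known to converge in almost all of them. We show that, for every fixed $k\geq2$, the best \emph{deterministic} simple dynamic converges in a fraction $\Theta(1/\log n)$ of them. For general $k$, the optimal fraction lies between constant multiples of $\min\{1,k/\log n\}$ and $k\log k/\log n$, and it tends to one when $k/\log n\to\infty$. The upper bound is proved by entropy methods and the lower bounds by constructing dynamics.
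\end{abstract}

\section{Introduction}

A central concern of the theory of learning in games is how little the players can know and remember while still finding a Nash equilibrium. The most economical uncoupled dynamics are the \emph{simple} ones, in which a player sees only her own preferences and the last action profile. \citet{HM06} proved that no simple dynamic leads to a pure Nash equilibrium in every generic game that has one. \citet{JSST23} showed that the offending games are exceptional. When there are many players relative to the number of actions, almost every generic game with a pure equilibrium is \emph{connected}: best-response paths lead from each non-equilibrium profile to each pure equilibrium. In such games the best-response dynamic with inertia converges.

That dynamic relies on chance to escape from cycles. Under a deterministic simple dynamic, play that returns to a profile repeats itself forever, so an equilibrium must be found without visiting any other profile twice. In this paper we ask whether this can be done in a typical game. We optimise over all deterministic simple dynamics, however elaborate. Our findings, for games with $n$ players and $k$ actions each, are summarised in (i)--(iii).

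\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item For deterministic dynamics, impossibility persists in the typical case (Theorem~\ref{thm:main}).
\begin{quote}
\emph{Every deterministic simple dynamic converges in at most a fraction $O(k\log k/\log n)$ of the generic games that have a pure Nash equilibrium.}
\end{quote}
Thus, with many players and boundedly many actions, paths to equilibrium almost always exist, but no such dynamic finds them in more than a vanishing fraction of games.

\item This slow rate of decay is the true one (Theorem~\ref{thm:main}).
\begin{quote}
\emph{For fixed $k\geq2$, the best deterministic simple dynamic converges in a fraction $\Theta(1/\log n)$ of these games.}
\end{quote}
For comparison, deterministic best-response play in a fixed cyclic order converges in an exponentially small fraction \citep{Hetal23}.

\item Having more actions compensates for the inability to randomise (Theorem~\ref{thm:many}).
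\begin{quote}
\emph{If $k/\log n\to\infty$, then some deterministic simple dynamic converges in all but a vanishing fraction of these games.}
\end{quote}
Together with (i), this locates the transition from almost no games to almost all games at $k\approx\log n$, to within a factor of order $\log\log n$.
\end{enumerate}

\paragraph*{Roadmap.} Sections~\ref{sec:games} and~\ref{sec:dyn} contain the definitions. Section~\ref{sec:results} states the results, compares them with earlier work and explains the ideas behind them. Sections~\ref{sec:impl} and~\ref{sec:disc} cover consequences and limitations. The proofs occupy Appendices~\ref{app:orbits}--\ref{app:many}.

\section{Games}\label{sec:games}

Let $n,k\geq2$, and write $[k]=\{1,\dots,k\}$, $A=[k]^n$ and $N=k^n$. Logarithms are natural. A \emph{game} assigns to each player $i\in[n]$ a total preorder $\succsim_i$ on the set $A$ of \emph{action profiles}. A \emph{line in coordinate $i$} is a set of $k$ profiles that agree outside coordinate $i$. The game is \emph{generic} if no player $i$ is indifferent between two distinct profiles on a line in coordinate $i$. We write $\cG(n,k)$ for the finite set of generic games.

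In a generic game, each line in coordinate $i$ has a \emph{winner}, the profile on it that $i$ likes best. We write $W_i(a)$ for the $i$th coordinate of the winner of the line through $a$, so $W_i(a)$ is the best response of $i$ at $a$. A profile $a$ is a \emph{pure Nash equilibrium} if $W_i(a)=a_i$ for all $i$.

\section{Deterministic dynamics}\label{sec:dyn}

\begin{definition}
A \emph{deterministic simple dynamic} on $\cG(n,k)$ gives each player $i$ a rule $f_i$ that maps a preference relation and a profile to an action. In a given game, play evolves by $a^{t+1}=F(a^t)$, where $F=(F_1,\dots,F_n)$ and $F_i(a)=f_i(\succsim_i,a)$.
\end{definition}

These are the deterministic dynamics that are uncoupled, stationary and 1-recall. The rules may differ between players, may depend on $n$ and $k$, and may use the whole of a player's preference relation.

\begin{definition}
A dynamic \emph{solves} a game if, from every initial profile, play is eventually constant at a pure Nash equilibrium. We put
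\[
\sigma(n,k)=\max_f\frac{|\{g\in\cG(n,k): f\text{ solves }g\}|}{|\{g\in\cG(n,k): g\text{ has a pure Nash equilibrium}\}|},
\]
where $f$ ranges over the deterministic simple dynamics.
\end{definition}

\section{Main results}\label{sec:results}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $n,k\geq2$,
\[
c\min\Big\{1,\frac{k}{\log n}\Big\}\leq\sigma(n,k)\leq C\,\frac{k\log k}{\log n}.
\]
In particular, $\sigma(n,k)=\Theta(1/\log n)$ for each fixed $k\geq2$.
\end{theorem}

Hence $\sigma(n,k)\to0$ if $n\to\infty$ and $k=o(\log n/\log\log n)$. Our second result shows that slightly more actions reverse this conclusion.

\begin{theorem}\label{thm:many}
For every $\eps>0$ there is $C_\eps$ such that $\sigma(n,k)\geq1-\eps$ for all $n,k\geq2$ with $k\geq C_\eps\log n$.
\end{theorem}

\subsection{Relationship to earlier work}

The closest impossibility result is due to \citet[Theorem~16]{JLSW14}. They show that, whatever the size of the game, every deterministic simple dynamic fails on \emph{some} game with a pure equilibrium. They also give deterministic dynamics that always succeed using three periods of recall, or two periods if every player has at least four actions. Other worst-case results concern continuous time \citep{HM03} and finite automata \citep{Bab10}. These results do not bound the proportion of games on which a deterministic simple dynamic can succeed.

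For typical games, \citet{Hetal23} analyse one deterministic process, the `clockwork' best-response dynamic. For $n\geq3$, it converges from a given profile with probability $k^{-(n-1)/2}$, up to factors polynomial in $n$ and $\log k$. The positive results of \citet{JSST23,JSST26} use randomisation. For fixed $n\geq3$ and $k\to\infty$, the guarantee in the latter paper leaves out a proportion $\zeta_n>0$ of games. Theorem~\ref{thm:many} covers this regime too, with a deterministic dynamic and a vanishing proportion of exceptions.

\citet{HMan10} treat uncoupled dynamics as communication protocols in order to bound their running time. Our protocols are also memoryless, much as in the two-party model of \citet{AP20}, and the scarce resource is the number of states. Bounding that number through the information in each player's transition table is an idea that goes back to \citet{Nec66}. The proof of Lemma~\ref{lem:need} uses the direct-sum and `cut-and-paste' arguments of \citet{BJKS04}, applied to a planted distribution in the spirit of \citet{BGMNW16}.

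\subsection{Proof approach and intuition for the main results}

As in \citet{JSST23}, we draw a game uniformly at random. This subsection is informal.

\paragraph{Intuition for the lower bounds.} The players set some profiles aside to serve as the states of a search, and give up on any equilibria among them. Such a profile records a candidate equilibrium and a step number. The difficulty is that a player can object to a candidate only by changing her own action, which erases part of the record.

Asking the players one at a time would use about $n$ states per candidate. However, once $j$ players have been consulted, only about one candidate in $e^{cj}$ survives. The search can then afford to forget a number of low-order digits proportional to $j$, because the candidates that it skips as a result are unlikely to include another survivor. So a group of players of size proportional to $j$ can be consulted in one step. The groups grow geometrically, and $O(\log n)$ steps suffice. When $k$ is large, one state can represent a constant fraction of a line, and the cost per candidate falls to $O(\log n/k)$.

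\paragraph{Intuition for the upper bound.} We show that every dynamic has to pay at each of these scales. Let $V_j$ be the set of profiles visited with probability greater than $e^{-j}$. Little is communicated outside $V_j$. If the dynamic succeeds with probability $\delta$, this forces the restriction of $F$ to $V_j$ to have entropy at least about $\delta jN/k$.

On the other hand, a trajectory that makes many unpredictable moves soon runs into itself. This limits a profile visited with probability $e^{-j}$ to contributing entropy $O(j\log k)$ on average. So each doubling of $j$ uses about $\delta N/(k\log k)$ further profiles. There are order $\log n$ doublings between $\sqrt n$ and $n$, and only $N$ profiles in all.

\section{Implications for adaptive dynamics in games}\label{sec:impl}

We recall the positive result for randomised dynamics. It is used only for comparison.

\begin{theorem*}[\citealp{JSST23}]
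There are $c_1,c_2>0$ with the following property. If $k\leq c_1\sqrt{n/\log n}$, then at least a fraction $1-e^{-c_2n}$ of the games in $\cG(n,k)$ with a pure Nash equilibrium are connected. In these games the best-response dynamic with inertia converges almost surely to a pure Nash equilibrium.
\end{theorem*}

By Theorem~\ref{thm:main}, randomisation is indispensable here when $k\log k=o(\log n)$. The upper bound is proved in a stronger form, Theorem~\ref{thm:orbit}, which has two further consequences in this regime.

First, a well-chosen starting point does not help, since the bound holds for convergence from any one profile fixed in advance. Averaging over that profile and applying Markov's inequality shows that, in almost every game, a given deterministic simple dynamic fails from almost every start.

Second, randomising only before play begins does not help. Suppose that the rules may also depend on finite private seeds and a finite common seed, all independent of each other and of the game. Condition on the common seed and include each private seed in the corresponding type in Theorem~\ref{thm:orbit}. The probability of convergence is still $O(k\log k/\log n)$.

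\section{Discussion}\label{sec:disc}

The dynamics that we construct are simple in the informational sense only. They require agreed conventions, and players often move against their own immediate interest. They identify the limits of the model and are not offered as descriptions of behaviour. The constants are also far from optimised, so our results say little about small games.

Two questions remain. We do not know whether the factor $\log k$ in Theorem~\ref{thm:main} can be removed. We have also assumed equal action sets, and it would be interesting to know whether one player with very many actions can compensate for all the others having few.

\appendix

\section{Orbits of maps with independent coordinates}\label{app:orbits}

In a uniformly random game from $\cG(n,k)$ the preference relations are independent. Permuting the profiles of one line in coordinate $i$ preserves the law of $\succsim_i$, so the winners of all lines are independent and uniform. We write $\Prb_a$ and $\E_a$ for probability and expectation conditional on $a$ being a pure Nash equilibrium. This event has probability $1/N$. Conditioning on it fixes the winners of the $n$ lines through $a$, and leaves the other winners independent and uniform.

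\begin{theorem}\label{thm:orbit}
There is an absolute constant $C$ such that the following holds for all $n,k\geq2$. Let $\theta_1,\dots,\theta_n$ be independent finite-valued random variables, called types. Suppose that $\theta_i$ determines a map $F_i\colon A\to[k]$ and the winners of the lines in coordinate $i$, and that these winners are independent and uniform. Fix $X_0\in A$ and put $X_{t+1}=F(X_t)$. Then the probability $\delta$ that $(X_t)$ is eventually constant at a pure Nash equilibrium is at most $Ck\log k/\log n$.
\end{theorem}

The proof is in Appendices~\ref{app:prelim}--\ref{app:need}. The next lemma converts probabilities into bounds on $\sigma$.

\begin{lemma}\label{lem:convert}
A uniformly random game has a pure Nash equilibrium with probability at least $1/2$. Moreover, let $T\subseteq A$ have size $\rho N>0$, and let $\eps\leq1/2$. If a deterministic simple dynamic solves the game with $\Prb_a$-probability at least $1-\eps$ for every $a\in T$, then
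\[
\sigma(n,k)\geq\max\{\rho/8,\ 1-2(1-\rho+\eps)\}.
\]
\end{lemma}
\begin{proof}
Let $Y$ count the equilibria in $T$. Two distinct profiles are both equilibria with probability $0$ or $N^{-2}$, so $\E Y=\rho$ and $\E Y^2\leq2\rho$. Taking $T=A$, the Cauchy--Schwarz inequality gives the first assertion. For general $T$ it gives
\[
(\rho/2)^2\leq\big(\E[Y\mathbf 1_{\text{solved}}]\big)^2\leq2\rho\,\Prb(\text{solved}).
\]
Finally, the probability that the game has an equilibrium and is not solved is at most $N^{-1}\sum_{a\in A}\Prb_a(\text{not solved})\leq1-\rho+\eps$.
\end{proof}

The upper bound in Theorem~\ref{thm:main} follows from Theorem~\ref{thm:orbit} and the first assertion of the lemma.

\section{Proof of Theorem~\ref{thm:orbit}: preliminaries}\label{app:prelim}

By increasing $C$, we may assume throughout Appendices~\ref{app:prelim}--\ref{app:need} that $k\leq\log n$ and that $n$ exceeds a large absolute constant. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy.

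Let $\Pi=(X_0,\dots,X_N)$, and let $\tau\leq N$ be the first time at which a profile is repeated. Let $S=\{X_0,\dots,X_{\tau-1}\}$ be the set of visited profiles. Note that $\Pi$ determines $S$ and the values of $F$ on $S$. For $v\in A$ and integers $j\geq0$, put
\[
\mu(v)=\Prb(v\in S),\qquad V_j=\{v:\mu(v)>e^{-j}\},\qquad \mu_j=\sum_{v\notin V_j}\mu(v)\leq Ne^{-j}.
\]
We write $F_V$ for the restriction of $F$ to $V$.

Call a random vector $Z=(Z_1,\dots,Z_n)$ \emph{separable} if each $Z_i$ is a function of $\theta_i$. Specifying a separable vector and an initial segment of the orbit imposes a separate condition on each type. This gives the following \emph{rectangle property}: after such conditioning the types remain independent, and the law of $\theta_i$ depends on $Z$ only through $Z_i$.

In particular, the law $\nu_t$ of $X_{t+1}$ given $X_0,\dots,X_t$ is a product measure. Let $\eta_t=H(\nu_t)\leq\log N$. Given $F_{V_j}$ and the past, $X_{t+1}$ is determined unless $t<\tau$ and $X_t\notin V_j$. Since conditioning reduces entropy, the chain rule gives
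\begin{equation}\label{eq:chain}
H(\Pi\mid F_{V_j})\leq\E\sum_{t<\tau,\ X_t\notin V_j}\eta_t\leq Ne^{-j}\log N.
\end{equation}

Finally, put $L=2\log n$. For a product measure $\nu$ on $A$ with marginals $p_1,\dots,p_n$, define
\[
\phi_i(y)=\min\{\log(1/p_i(y)),L\},\qquad\Phi(x)=\sum_i\phi_i(x_i).
\]
Then
\begin{equation}\label{eq:phi}
\Phi(x)\leq\log\frac1{\nu(x)},\qquad H(\nu)-1\leq\E_\nu\Phi\leq H(\nu),\qquad\operatorname{Var}_\nu\Phi\leq LH(\nu).
\end{equation}
Indeed, truncation removes at most $\max_p p\log(n^{-2}/p)\leq n^{-2}$ from each of the $nk$ terms of $H(\nu)$. The variance bound follows from independence and $\phi_i^2\leq L\phi_i$.

\section{Proof of Theorem~\ref{thm:orbit}: unpredictable moves are rare}

The next lemma is a version of the birthday bound. The law of each move may depend on the past, but there are essentially too few product measures for it to avoid the profiles already visited.

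\begin{lemma}\label{lem:birthday}
For $h\geq\sqrt n$, let $\mathcal T=\{t<\tau:\eta_t\geq h\}$. Then $\E|\mathcal T|\leq40n^2Ne^{-h/2}$.
\end{lemma}
\begin{proof}
We may assume that $h\leq\log N$. Put $\beta=e^{-h/2}\geq N^{-1/2}$. Let $\mathcal U$ be the set of functions
\[
u(x)=\min\Big\{\beta,\prod_iq_i(x_i)\Big\},\qquad q_i\colon[k]\to\{0,n^{-2},2n^{-2},\dots,1\}.
\]
Then $|\mathcal U|\leq(n^2+1)^{nk}\leq e^{n^2}/N$.

For $t\in\mathcal T$, round the marginals of $\nu_t$ down to multiples of $n^{-2}$, and let $u_t\in\mathcal U$ be the resulting function. The rounded product has mass at least $(1-k/n^2)^n\geq3/4$. By \eqref{eq:phi} and Chebyshev's inequality, the set $\{x:\nu_t(x)>\beta\}$ has $\nu_t$-measure at most $L\eta_t/(\eta_t/2-1)^2\leq1/4$. Hence
\begin{equation}\label{eq:u}
u_t\leq\min\{\nu_t,\beta\},\qquad\sum_xu_t(x)\geq1/2.
\end{equation}

Write $\langle\cdot,\cdot\rangle$ for the standard inner product on $\mathbb R^A$. The event $\{s\in\mathcal T\}$ is determined by $X_0,\dots,X_s$, and $e^{-y}\leq1-y/2$ on $[0,1]$. So for each fixed $u\in\mathcal U$,
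\[
\exp\Big(\frac1\beta\sum_{s\in\mathcal T,\ s<t}\big(\tfrac12\langle u,\nu_s\rangle-u(X_{s+1})\big)\Big)
\]
is a supermartingale in $t$. By the maximal inequality and a union bound, with probability at least $1-1/N$ we have
\begin{equation}\label{eq:uniform}
\sum_{s\in\mathcal T,\ s<t}u(X_{s+1})\geq\frac12\sum_{s\in\mathcal T,\ s<t}\langle u,\nu_s\rangle-n^2\beta\qquad\text{for all }t\text{ and all }u\in\mathcal U.
\end{equation}

Let $r_t=\nu_t(\{X_0,\dots,X_t\})$. Then $\E\sum_{t<\tau}r_t=\sum_t\Prb(\tau=t+1)=1$. For $t\in\mathcal T$ the profiles $X_0,\dots,X_t$ are distinct, so $r_t$ is at least the left side of \eqref{eq:uniform} with $u=u_t$. Put $M=|\mathcal T|$. When \eqref{eq:uniform} holds, \eqref{eq:u} and the Cauchy--Schwarz inequality give
\[
\sum_{t\in\mathcal T}r_t\geq\frac14\Big(\Big\|\sum_{t\in\mathcal T}u_t\Big\|_2^2-\sum_{t\in\mathcal T}\|u_t\|_2^2\Big)-n^2\beta M\geq\frac{M^2}{16N}-2n^2\beta M.
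\]
As $M\leq N$, the failure of \eqref{eq:uniform} contributes at most $1$ to $\E M^2/(16N)$. Therefore $(\E M)^2\leq32N+32n^2\beta N\,\E M$, and so
\[
\E M\leq32n^2\beta N+\sqrt{32N}\leq40n^2\beta N.\qedhere
\]
\end{proof}

Integrating over $h$ gives $\E\sum_{t<\tau}(\eta_t-h)_+\leq80n^2Ne^{-h/2}$. The first inequality in \eqref{eq:chain} then yields
\begin{equation}\label{eq:transcript}
H(\Pi\mid F_{V_j})\leq h\mu_j+80n^2Ne^{-h/2}\qquad(h\geq\sqrt n).
\end{equation}

\section{Proof of Theorem~\ref{thm:orbit}: from the orbit to the map}

Inequality \eqref{eq:transcript} concerns only the moves that are actually made. We now bound the entropy of $F$ itself. For this we must exclude the possibility that $v$ is visited only when $F(v)$ takes an unusually predictable value.

\begin{lemma}\label{lem:reveal}
If $Z$ is separable and $\mu(v)>0$, then
\[
H(F(v)\mid Z)\leq\frac{6}{\mu(v)}I(\Pi;F(v)\mid Z)+2\log k\,\log\frac1{\mu(v)}+2\sqrt n.
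\]
\end{lemma}
\begin{proof}
First condition on $Z=z$. Let $\nu$ be the law of $F(v)$, which is a product measure. Put $h_z=H(\nu)$ and $I_z=I(\Pi;F(v)\mid Z=z)$. We claim that
\begin{equation}\label{eq:local}
3I_z\geq\Prb(v\in S\mid Z=z)\,(h_z-\sqrt n).
\end{equation}
We may assume that $h_z\geq\sqrt n$. Let $\nu'$ be the law of $F(v)$ given $\Pi$, so that $I_z=\E D(\nu'\|\nu)$. This too is a product measure, so $D(\nu'\|\nu)=\sum_iD_i$, where $D_i$ is the relative entropy of the $i$th marginals. With $\phi_i$ defined from $\nu$, let
\[
M_i=\E[\phi_i(F_i(v))\mid\Pi]-\E\,\phi_i(F_i(v)).
\]
Pinsker's inequality gives $M_i^2\leq L^2D_i/2$.

The variables $M_i$ are uncorrelated. To see this, write each as a sum of martingale differences by revealing $X_1,X_2,\dots$ in turn. Differences at distinct times are orthogonal. Given $X_0,\dots,X_t$, the rectangle property shows that the next difference of $M_i$ is a function of $F_i(X_t)$. Differences at the same time for distinct $i$ are therefore conditionally independent, with mean zero. It follows that $\E(\sum_iM_i)^2\leq L^2I_z/2$.

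If $v\in S$, then $\nu'$ is the point mass at $F(v)$, and \eqref{eq:phi} gives
\[
D(\nu'\|\nu)\geq\Phi(F(v))\geq h_z-1+\sum_iM_i.
\]
So either $D(\nu'\|\nu)\geq h_z/2$ or $|\sum_iM_i|\geq h_z/3$. By Markov's inequality,
\[
\Prb(v\in S\mid Z=z)\leq\frac{2I_z}{h_z}+\frac{9L^2I_z}{2h_z^2}\leq\frac{3I_z}{h_z},
\]
which proves \eqref{eq:local}.

We now remove the conditioning. Averaging \eqref{eq:local} gives
\begin{equation}\label{eq:avg}
\E[h_Z\mid v\in S]\leq\frac3{\mu(v)}I(\Pi;F(v)\mid Z)+\sqrt n.
\end{equation}
The variable $h_Z$ has mean $\bar h=H(F(v)\mid Z)$ and is a sum of $n$ independent terms in $[0,\log k]$. By Jensen's inequality and the bound $e^{-y}\leq1-y/2$ on $[0,1]$,
\[
\mu(v)\exp\Big(-\frac{\E[h_Z\mid v\in S]}{\log k}\Big)\leq\E e^{-h_Z/\log k}\leq e^{-\bar h/(2\log k)}.
\]
Thus $\bar h\leq2\E[h_Z\mid v\in S]+2\log k\log(1/\mu(v))$, and \eqref{eq:avg} completes the proof.
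\end{proof}

Put $j_0=\lceil\sqrt n\rceil$, $j^*=\max\{j,j_0\}$ and $\Delta_j=H(F_{V_{j+1}}\mid F_{V_j})$.

\begin{lemma}\label{lem:supply}
There is an absolute constant $C_1$ such that $\sum_{j\geq0}\Delta_j/j^*\leq C_1N\log k$.
\end{lemma}
\begin{proof}
Order the set $B_j=V_{j+1}\setminus V_j$. Apply Lemma~\ref{lem:reveal} to each $v\in B_j$, taking $Z$ to be the restriction of $F$ to $V_j$ and the predecessors of $v$ in $B_j$. By the chain rule, the mutual informations sum to at most $H(\Pi\mid F_{V_j})$. Hence
\[
\Delta_j\leq6e^{j+1}H(\Pi\mid F_{V_j})+\big(2(j+1)\log k+2\sqrt n\big)|B_j|.
\]
Taking $h=4j^*$ in \eqref{eq:transcript}, we obtain
\[
\Delta_j/j^*=O\big(e^j\mu_j+n^2Ne^{-j^*}+|B_j|\log k\big),
\]
with an absolute implied constant. Now $\sum_j|B_j|\leq N$ and $\sum_jn^2e^{-j^*}\leq1$, while
\[
\sum_{j\geq0}e^j\mu_j=\sum_{v:\,\mu(v)>0}\mu(v)\sum_{j\geq0:\ e^j\leq1/\mu(v)}e^j\leq2N.\qedhere
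\]
\end{proof}

\section{Proof of Theorem~\ref{thm:orbit}: locating an equilibrium}\label{app:need}

\begin{lemma}\label{lem:need}
For every integer $j$ with $\sqrt n\leq j\leq n$,
\[
\delta\leq\frac{4k}{jN}H(F_{V_j})+\frac5j.
\]
\end{lemma}
\begin{proof}
Write $V=V_j$. The events $E_a=\{X_{N-1}=X_N=a\}$ are disjoint, and $\delta=N^{-1}\sum_a\Prb_a(E_a)$.

For each $i$, order the lines in coordinate $i$, and let $P_i(a)$ list the winners of those that precede the line through $a$. Define a separable vector $Z(a)$ by $Z_i(a)=(F_i|_V,P_i(a))$. Since $W_i(a)$ is independent of $P_i(a)$, we have
\[
I(W_i(a);Z_i(a))=I(W_i(a);F_i|_V\mid P_i(a)).
\]
By the rectangle property, we also have
\[
I(\Pi;W_i(a)\mid Z(a))=I(\Pi;W_i(a)\mid F_V,P_i(a)).
\]
Summing over $a$ counts each line $k$ times. The chain rule and \eqref{eq:chain} therefore give
\begin{align}
\sum_{a,i}I(W_i(a);Z_i(a))&\leq k\sum_iH(F_i|_V)=kH(F_V),\label{eq:sum1}\\
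\sum_{a,i}I(\Pi;W_i(a)\mid Z(a))&\leq nkH(\Pi\mid F_V)\leq nkNe^{-j}\log N.\label{eq:sum2}
\end{align}

Let $\lambda_i(a)=k\,\Prb(W_i(a)=a_i\mid Z_i(a))$ and $\Lambda(a)=\prod_i\lambda_i(a)$. These are the likelihood ratios of $Z_i(a)$ and of $Z(a)$ under $\Prb_a$ relative to $\Prb$. Let $\Gamma_a$ be the event that $\Lambda(a)\leq e^{j/4}$ and $\lambda_i(a)\geq e^{-j/4}$ for all $i$. We bound $\Prb_a(\Gamma_a^c)$ and $\Prb_a(E_a\cap\Gamma_a)$ in turn.

The average of $\E_a\log\lambda_i(a)$ over the profiles $a$ of a line in coordinate $i$ is the mutual information $I(W_i(a);Z_i(a))$ for that line. So \eqref{eq:sum1} gives $\sum_a\E_a\log\Lambda(a)\leq kH(F_V)$. The negative part of $\log\Lambda(a)$ has $\Prb_a$-expectation at most $\max_xx\log(1/x)<1$. Also $\Prb_a(\lambda_i(a)<e^{-j/4})\leq e^{-j/4}$. By Markov's inequality,
\begin{equation}\label{eq:bad}
\frac1N\sum_a\Prb_a(\Gamma_a^c)\leq\frac4j\Big(\frac kNH(F_V)+1\Big)+ne^{-j/4}.
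\end{equation}

Next fix $a$ and a value $z$ of $Z(a)$ for which $\Gamma_a$ holds. For $B\subseteq[n]$, let $\pi_B$ be the law of $\Pi$ given that $Z(a)=z$ and that $W_i(a)=a_i$ for all $i\in B$. By the rectangle property, the $\pi_B$-probability of an orbit is a product of $n$ factors, the $i$th of which depends on $B$ only through whether $i\in B$. Hence $\pi_B\pi_{B'}=\pi_\emptyset\pi_{B\cup B'}$ pointwise for disjoint $B$ and $B'$.

The Hellinger distance $d(\pi,\pi')=\|\sqrt\pi-\sqrt{\pi'}\|_2$ depends only on the pointwise product $\pi\pi'$. Thus
\[
d(\pi_\emptyset,\pi_{B\cup B'})=d(\pi_B,\pi_{B'})\leq d(\pi_\emptyset,\pi_B)+d(\pi_\emptyset,\pi_{B'}),
\]
and by induction $d(\pi_\emptyset,\pi_{[n]})\leq\sum_id(\pi_\emptyset,\pi_{\{i\}})$. We have the standard inequality $d(\pi,\pi')^2\leq D(\pi'\|\pi)$, and on $\Gamma_a$ we have $\Prb(W_i(a)=a_i\mid Z(a)=z)\geq e^{-j/4}/k$. Therefore
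\[
d(\pi_\emptyset,\pi_{[n]})^2\leq n\sum_iD(\pi_{\{i\}}\|\pi_\emptyset)\leq nke^{j/4}\sum_iI(\Pi;W_i(a)\mid Z(a)=z).
\]
The triangle inequality in $\ell_2$ gives $\pi_{[n]}(E_a)\leq2\pi_\emptyset(E_a)+2d(\pi_\emptyset,\pi_{[n]})^2$. Multiply this by $\Prb_a(Z(a)=z)\leq e^{j/4}\Prb(Z(a)=z)$ and sum over $z$ to obtain
\[
\Prb_a(E_a\cap\Gamma_a)\leq2e^{j/4}\Prb(E_a)+2nke^{j/2}\sum_iI(\Pi;W_i(a)\mid Z(a)).
\]
Averaging over $a$, and using \eqref{eq:sum2} and \eqref{eq:bad}, we find that
\[
\delta\leq\frac{4k}{jN}H(F_V)+\frac4j+ne^{-j/4}+\frac{2e^{j/4}}N+2n^2k^2e^{-j/2}\log N.
\]
Since $\sqrt n\leq j\leq n$ and $N\geq2^n$, the last three terms sum to at most $1/j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orbit}]
As $V_0=\emptyset$, we have $H(F_{V_j})=\sum_{l<j}\Delta_l$. Divide the bound in Lemma~\ref{lem:need} by $j$ and sum over $j_0<j\leq n$. For large $n$ this gives
\[
\frac{\delta\log n}3\leq\frac{4k}N\sum_{l\geq0}\Delta_l\sum_{j>l^*}\frac1{j^2}+1\leq\frac{4k}N\sum_{l\geq0}\frac{\Delta_l}{l^*}+1.
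\]
By Lemma~\ref{lem:supply}, the right side is at most $4C_1k\log k+1$.
\end{proof}

\section{A dynamic for games with few actions}\label{app:few}

\begin{proposition}\label{prop:few}
For each $k\geq2$ there is $c_k>0$ such that $\sigma(n,k)\geq c_k/\log n$ for all $n\geq2$.
\end{proposition}
\begin{proof}
A constant dynamic shows that $\sigma(n,k)>0$, so we may assume that $n$ is large in terms of $k$. Relabel the actions as $0,\dots,k-1$.

\smallskip\noindent\emph{Tests.} A \emph{test} is specified by a width and an offset. Put $g_j=1000\cdot2^j$, $\kappa=\lceil60\log k\rceil$ and $w=\lceil2\log_2n\rceil$. Let $J$ be maximal with $\kappa(g_0+\dots+g_J)\leq n/2$, and put $g=g_J$, so that $g\geq n/(8\kappa)$. We use the following sequence of tests.
\begin{itemize}
\item First come \emph{stages} $0,\dots,J$, where stage $j$ consists of $\kappa$ tests of width $g_j$. The offset of each of these tests is the sum of the widths of all earlier tests.
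\item Then come $Q=1+\lceil30(\log N)/g\rceil$ \emph{sweeps}. A sweep has one test of width $g$ and offset $lg/2+s$ for each pair of integers $0\leq l\leq2n/g$ and $0\leq s<w$.
\end{itemize}
There are $R=O_k(\log n)$ tests. Let $o_r$ be the offset of test $r$, and put $o_0=0$.

Let $m$ be minimal with $k^m\geq R+2$, and put $n'=n-m\geq n/2$. The last $m$ players form a \emph{clock}, and we label $R+2$ of their joint actions as $0,\dots,R,*$. The other players are indexed modulo $n'$.

\smallskip\noindent\emph{Addresses.} An \emph{address} is a word $b\in\{0,\dots,k-1\}^{n'}$. We order addresses by the value of $\sum_ub_uk^{u-1}$. For a residue $s_0$ to be chosen, call $b$ \emph{good} if
\begin{enumerate}[label=(\alph*)]
\item for each $j\leq J$, the number of non-zero digits among $b_1,\dots,b_{g_j}$ is between $0.9(1-1/k)g_j$ and $1.1(1-1/k)g_j$;
\item $b$ does not contain $w$ consecutive zeros;
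\item $\sum_ub_u\equiv s_0\pmod k$.
\end{enumerate}
By Hoeffding's inequality, the fraction of addresses failing (a) or (b) is at most $\sum_j2e^{-g_j/200}+1/n<1/2$. So we can choose $s_0$ and a word of length $g_0$ such that the set $\cC$ of good addresses with $(b_1,\dots,b_{g_0})$ equal to that word satisfies
\[
k^{n'-g_0-1}/2\leq|\cC|\leq k^{n'-g_0}.
\]
The members of $\cC$ are the \emph{candidates}. Let $b^-$ be the largest candidate below $b$, or $\max\cC$ if there is none.

Write $(b,*)$ for the profile with clock $*$ in which each player $i\leq n'$ plays $b_i$. Put $\psi(b)=(W_i(b,*))_{i\leq n'}$, and say that $i$ \emph{approves} $b$ if $\psi(b)_i=b_i$. For $0\leq r\leq R$, write $\langle r,b\rangle$ for the profile with clock $r$ in which player $o_r+u$ plays $b_u$ for each $u$.

\smallskip\noindent\emph{The dynamic.}
\begin{enumerate}
\item At $\langle r-1,b\rangle$ with $1\leq r\leq R$ and $b$ good, perform test $r$: move to $\langle r,b'\rangle$, where $b'_u=0$ if $u$ is at most the width of the test and player $o_r+u$ does not approve $b$, and $b'_u=b_u$ otherwise.
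\item At $\langle R,b\rangle$ with $b\in\cC$, move to $(b,*)$.
\item At any other $\langle r,b\rangle$, move to $\langle0,b^-\rangle$.
\item At $(b,*)$ with $b\in\cC$, move to $(\psi(b),*)$.
\item At every remaining profile, move to $\langle0,\max\cC\rangle$.
\end{enumerate}
Each player's next action depends only on the current profile and her own preferences, so this is a deterministic simple dynamic.

The \emph{run} from a candidate $b$ starts at $\langle0,b\rangle$ and lasts as long as rule~1 applies. It is \emph{complete} if it ends with rule~2. The address never increases during a run. A test is \emph{passed} if it produces a good address.

\smallskip\noindent\emph{Three likely events.} Fix $a\in\cC$ and work under $\Prb_{(a,*)}$. Once a run has address $a$, play proceeds to $(a,*)$ and stays there. By (c), distinct good addresses differ in at least two digits. Hence the variables $\psi(b)_i$, for good $b\neq a$ and $i\leq n'$, are independent and uniform.

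Consider a test of width $g_j$ at a good address $b\neq a$, none of whose approvals has been consulted earlier in the run. Among the first $g_j$ digits, some number $z\geq0.45g_j$ are non-zero. By (a), passing requires approval from at least $9z/11>0.8z$ of the corresponding players. Each approves with probability $1/k\leq1/2$. By Hoeffding's inequality, the conditional probability of passing is at most
\begin{equation}\label{eq:pass}
e^{-0.18z}\leq e^{-g_j/15}.
\end{equation}
We show that each of the following events fails with probability at most $1/10$.

\emph{(E1) The map $\psi$ has no cycle or fixed point contained in $\cC\setminus\{a\}$.} The expected number of these is at most $\sum_{\ell\geq1}(|\cC|k^{-n'})^\ell<1/10$.

\emph{(E2) No run from a candidate $b>a$ reaches an address below $a$.} Suppose that a run first does so in a test of width $g_j$. Only the first $g_j$ digits can have changed, so $a$ and $b$ agree in all later digits. There are thus at most $k^{g_j}$ choices for $b$. Also $j\geq1$, because candidates share their first $g_0$ digits. The run has passed every test of stage $j-1$ without having address $a$. The tests in the stages consult disjoint sets of players, so by \eqref{eq:pass} this has probability at most $e^{-\kappa g_j/30}\leq k^{-2g_j}$. Finally, $\sum_{j\geq1}k^{-g_j}<1/10$.

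\emph{(E3) Every complete run contains a sweep in which the address does not change.} Otherwise the address of some complete run changes at least $Q$ times during the sweeps. Each of the first $Q-1$ changes produces an address that is new to the run. This address is not $a$, since it changes again, and the run passes the next test there. By \eqref{eq:pass}, this has probability at most $e^{-(Q-1)g/15}\leq N^{-2}$ for a given run. There are at most $N$ runs.

\smallskip\noindent\emph{Convergence.} Suppose that (E1)--(E3) hold. We first check that every complete run ends at $a$. Represent any non-clock player by an integer $i\in(g/2,g/2+n']$, and choose $l$ with $i-lg/2\in(g/2,g]$. In the tests of a sweep with this value of $l$, she is responsible for $w$ consecutive digits among the first $g$. If the address stays fixed during the sweep, then one of these digits is non-zero by (b), so she approves the address. That address is therefore a fixed point of $\psi$ and never changes again. It belongs to $\cC$ because the run is complete, so it equals $a$ by (E1).

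By (E1), play from any profile reaches either $(a,*)$ or the start of a run. An incomplete run from $b<a$ is followed by a run from a smaller candidate or from $\max\cC\geq a$. By (E2), an incomplete run from $b>a$ is followed by a run from a candidate in $[a,b)$. The run from $a$ is complete. So play always reaches $(a,*)$, and the game is solved.

Apply Lemma~\ref{lem:convert} with $\eps=1/2$ and $T=\{(a,*):a\in\cC\}$. Here $\rho\geq k^{-m-g_0-1}/2$ and $k^m\leq k(R+2)=O_k(\log n)$, which proves the proposition.
\end{proof}

\section{A dynamic for games with many actions}\label{app:many}

\begin{proposition}\label{prop:many}
For each $\eps\in(0,1/2]$ there is $K$ such that the following holds for all $n\geq2$ and $k\geq K$. There are a deterministic simple dynamic and a set $T\subseteq A$ with
\[
\frac{|T|}N\geq\frac{1-\eps}{1+K(\log n)/k}
\]
such that, for every $a\in T$, the dynamic solves the game with $\Prb_a$-probability at least $1-\eps$.
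\end{proposition}
\begin{proof}
The notation here is independent of Appendix~\ref{app:few}. Choose an integer $d$ large in terms of $\eps$, then $J$ large in terms of $d$, and then $K$ large in terms of $J$. Split $[k]$ into $J$ intervals, called \emph{classes}, with sizes between $k/(2J)$ and $2k/J$. Split each class into intervals, called \emph{cells}, with sizes between $d$ and $2d$. The least action of each cell is \emph{blank}. A set of players is \emph{clean} if fewer than a tenth of them have blank actions. A profile is clean if $[n]$ is clean at it.

Put $n'=\lceil n/2\rceil<n$ and $R=1+\lceil\log_2n'\rceil$. Let $s_0=0$ and $s_r=\min\{2^{r-1},n'\}$ for $1\leq r\leq R$. The groups $G_r=\{s_{r-1}+1,\dots,s_r\}$ partition $[n']$.

\smallskip\noindent\emph{Addresses.} A \emph{brick} is a subset of $[k]^{n-n'}$ that is a product of $n-n'-1$ cells and, in the last coordinate, one class. The bricks partition $[k]^{n-n'}$. Put
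\[
\gamma=\big(1+2J(R+1)/k\big)^{-1}\geq1/(R+2).
\]
Each brick has density at most $2^{-(n-n'-1)}\cdot2/J$. This is at most $\eps\gamma/2$, because $(R+2)2^{-(n-n'-1)}$ is bounded in $n$ and $J$ is large. We may therefore choose a union of bricks $Y$ with density between $(1-\eps/2)\gamma$ and $\gamma$. Call the profiles in $[k]^{n'}\times Y$ \emph{real}.

An \emph{address} is a set of real profiles of the form $b=\{(b_1,\dots,b_{n-1})\}\times D$, where $D$ is a class. Its \emph{tail} is $(b_{n'+1},\dots,b_{n-1},D)$. There are at most $2J|Y|/k$ tails. By the choice of $\gamma$, there is an injection $\iota$ from the pairs $(r,\text{tail})$ with $0\leq r\leq R$ into $[k]^{n-n'}\setminus Y$. Write
\[
\langle r,b\rangle=\big(b_1,\dots,b_{n'},\iota(r,\text{tail of }b)\big).
\]
These profiles are distinct, and none of them is real.

Two addresses lie in the same \emph{block} if they have the same class and their $i$th entries share a cell for every $i<n$. Order the addresses block by block, and lexicographically within each block, with $b_1$ least significant and $b_{n-1}$ most significant. Let $b^-$ be the predecessor of $b$, or the largest address if $b$ is the smallest. Player $i\leq n'$ \emph{approves} $b$ if she is best-responding at some profile in $b$.

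\smallskip\noindent\emph{The dynamic.}
\begin{enumerate}
\item At $\langle0,b\rangle$, move to $\langle1,b'\rangle$. Here $b'$ is obtained by lowering $b_1$ within its cell, as little as possible, so that player 1 approves $b'$ or $b'_1$ is blank.
\item At $\langle r,b\rangle$ with $1\leq r<R$ and $G_r$ clean, move to $\langle r+1,b'\rangle$. Here each player in $G_{r+1}$ who does not approve $b$ replaces her entry by the blank of its cell, and the rest of $b$ is unchanged.
\item At $\langle R,b\rangle$ with $G_R$ clean, move to the profile in $b$ that player $n$ likes best.
\item At $\langle r,b\rangle$ with $r\geq1$ and $G_r$ not clean, move to $\langle0,b^-\rangle$.
\item At a clean real profile, best-responding players keep their actions. Every other player moves to the blank of her cell, or to the next action if she is already at the blank.
\item At a real profile that is not clean, move to $\langle0,b^-\rangle$, where $b$ is the smallest address in the block containing the profile.
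\item At every remaining profile, move to $\langle0,b\rangle$, where $b$ is the largest address.
\end{enumerate}
Again this is a deterministic simple dynamic. Rules 1 and 2 never increase the address. Rules 1, 2, 3 and 5 preserve the block, and a fixed point of rule~5 is a pure Nash equilibrium.

\smallskip\noindent\emph{The set $T$.} Let $T$ consist of the clean real profiles at which every $G_r$ is clean. Choose a profile uniformly from the product of $[k]^{n'}$ and a brick. Its coordinates are independent, and each is blank with probability at most $1/d$. So a given set of $s$ players fails to be clean with probability at most $(2d^{-1/10})^s$. Each size occurs at most four times among $G_1,\dots,G_R,[n]$. For large $d$, it follows that $T$ contains at least a fraction $1-\eps/2$ of the real profiles. Thus $|T|/N\geq(1-\eps)\gamma$, which is the required bound since $R+1=O(\log n)$.

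\smallskip\noindent\emph{Two likely events.} Fix $a\in T$, let $\hat a$ be the address containing it, and work under $\Prb_a$. From any $\langle r,\hat a\rangle$, play proceeds to $a$ and stays there. We show that each of the following events fails with probability at most $\eps/2$.

\emph{(E1) There is no cycle of two or more clean real profiles.} Let $x$ and $y$ be consecutive in such a cycle, and let $U$ and $U'$ be the sets of players who are not best-responding at $x$ and at $y$. A player who moves under rule~5 is blank before or after her move, so $|U|,|U'|<n/5$. The pair $(x,U)$ determines $y$, and neither $x$ nor $y$ equals $a$.

Now $x$ wins its lines in the coordinates outside $U$, and $y$ wins its lines in the coordinates outside $U'$. These lines are all distinct, because a line containing both $x$ and $y$ has its coordinate in $U$. Each has the required winner with probability at most $1/k$, independently. A union bound over $(x,U,U')$ gives a failure probability of at most $k^n4^nk^{-8n/5}=(4k^{-3/5})^n\leq\eps/2$.

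For the second event, let the \emph{run} from $b$ be the play from $\langle0,b\rangle$ until rule~4 or rule~6 is first used. For $b>\hat a$, say that the run \emph{overshoots} if it visits no $\langle r,\hat a\rangle$, but visits either some $\langle r,b'\rangle$ with $b'<\hat a$ or a real profile in the block of $\hat a$.

\emph{(E2) No run overshoots.} Rule~1 cannot jump over $\hat a$, since player 1 approves it. So an overshoot first occurs on leaving some $\langle r,b^r\rangle$ with $1\leq r\leq R$. By then the run has visited $\langle1,b^1\rangle,\dots,\langle r,b^r\rangle$, where each $b^l\neq\hat a$ and $G_l$ is clean at $b^l$. The starting address $b$ lies in the block of $\hat a$. If $r<R$, it also agrees with $\hat a$ beyond the first $s_{r+1}\leq2s_r$ entries. As $n\leq2s_R$, there are in all cases at most $(2d)^{2s_r}$ choices for $b$.

A given player approves a given address other than $\hat a$ with probability at most $p=2/J$. For $G_1$ to be clean at $b^1$, player 1 must approve one of at most $2d$ such addresses, which has probability at most $2dp$. For $l\geq2$, at least half of $G_l$ must approve $b^{l-1}$. These players have not yet been consulted, so this has conditional probability at most $(2\sqrt p)^{|G_l|}$. Hence (E2) fails with probability at most
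\[
\sum_{r=1}^R(2d)^{2s_r}(2d\sqrt p)^{s_r}\leq\sum_{s\geq1}\big((2d)^3\sqrt{2/J}\big)^s\leq\eps/2.
\]

\smallskip\noindent\emph{Convergence.} Suppose that (E1) and (E2) hold, but that play from some profile does not settle at an equilibrium. By (E1), it then starts infinitely many runs. A run from $b<\hat a$ is followed by a run from a smaller address or from the largest address. By (E2), a run from $b>\hat a$ is followed by a run from an address in $[\hat a,b)$. So some run starts from $\hat a$, and play settles at $a$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:many}]
The upper bound in Theorem~\ref{thm:main} was deduced in Appendix~\ref{app:orbits}. For the lower bound, take $\eps=1/2$ in Proposition~\ref{prop:many}. For $k\geq K$, Lemma~\ref{lem:convert} gives
\[
\sigma(n,k)\geq\frac1{16\,(1+K(\log n)/k)}.
\]
Proposition~\ref{prop:few} covers the finitely many smaller values of $k$.

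For Theorem~\ref{thm:many}, we may assume that $\eps<1$. Apply Proposition~\ref{prop:many} with $\eps/6$ in place of $\eps$, and put $C_\eps=6K/\eps$. If $k\geq C_\eps\log n$, then $k\geq K$ and $|T|/N\geq1-\eps/3$. Lemma~\ref{lem:convert} now gives $\sigma(n,k)\geq1-2(\eps/3+\eps/6)=1-\eps$.
\end{proof}

\end{document}
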